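# The Memory Cost of Removing Gauge Information from Finite Hidden Markov Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beyond the excess entropy, the state of a hidden Markov model holds crypticity $\chi$, oracular information $\zeta$, and gauge information $\varphi$. The last is the part that the entire observed sequence leaves undetermined. For every stationary process generated by a finite irreducible hidden Markov model, we find to leading order the memory needed to make $\varphi$ small. There is a number $d\ge0$ such that every countable-state presentation with $\varphi\le\varepsilon$ has $\chi+\zeta\ge(d-o(1))\log(1/\varepsilon)$, and every division of this total between $\chi$ and $\zeta$ is attained. The number $d$ is the information dimension of the forward causal states and also of the reverse causal states. A countable presentation without gauge information exists exactly when $d=0$, and then both statistical complexities are finite. Almost every model with at least two states and two symbols has $d>0$.

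**A model whose state can be read from data may store facts about the past, facts about the future, or both. The two pure choices can have very different sizes, so a well-chosen mixture might be expected to beat both. We show that, for finite hidden Markov processes, no mixture does so at leading order. As the state becomes determined by the data, the required memory diverges at a rate fixed by the process, and stored past trades for stored future one for one.**

## I. Introduction

A stationary process has many hidden Markov models (HMMs). Ellison, Mahoney, James, Crutchfield, and Reichardt [1] compared them using the four-part decomposition of state entropy from Ref. [2]. Their three canonical presentations, the forward and reverse ε-machines and the bidirectional machine, all have zero gauge information. These can differ greatly: one of their processes has two forward causal states and infinitely many reverse ones. This raises a basic question. How small can a presentation be when its state is determined, or nearly determined, by the observations?

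The minimality theorem for ε-machines [3] covers only states computed from the past. For linear Gaussian models more is known, since all minimal realizations, from the forward predictor to the backward one, have the same dimension [4]. For HMMs the causal states typically form a fractal, whose dimension measures the growth of predictive memory [5,6]. We prove that this dimension is the same in both time directions and governs every nearly gauge-free presentation.

The symmetry is not formal. Random products of $\left(\begin{smallmatrix}1/3&0\\0&1\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}1/3&2/3\\0&1\end{smallmatrix}\right)$ have a Cantor set of limiting column directions but a single limiting row direction. We therefore have to compute the dimensions. Under exponential separation, this was done for $\mathrm{SL}_2(\mathbb R)$ in Ref. [7] and for $\mathrm{SL}_3(\mathbb R)$ in Ref. [8]. Affine systems are treated in Refs. [9,10]. We need a formula for every semisimple group, with no separation hypothesis.

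Several ideas in the proof are borrowed. Lemmas 3 and 4(i) are versions of the Ledrappier–Young formulas of Refs. [11,12]. Appendix B follows the entropy-gap strategy of Refs. [7–9], using the exponential drift of Ref. [13] in place of an inverse theorem. Section IV uses local entropy averages as in Ref. [14].

Section II states the result. Section III relates causal states to a random walk. Sections IV and V prove the lower and upper bounds, and Sec. VI gives examples. The appendices prove the facts needed about the walk.

## II. Processes and Presentations

### A. Definitions

Throughout, $\ldots X_{-1}X_0X_1\ldots$ is the stationary output of a finite-state, finite-alphabet HMM with an irreducible internal chain. Its word probabilities are $P(w)=\pi T_w\mathbf 1$, its past is $X_{:0}$, and its future is $X_{0:}$. Logarithms are natural. The constants $c,C>0$ depend only on the process or walk under discussion and may change from line to line.

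A *presentation* is any stationary edge-emitting HMM with countably many states $R_t$ that generates the process exactly. Its state entropy splits as [1,2]
$$H[R_0]=\mathbf E+\chi+\zeta+\varphi ,$$
where $\mathbf E=I[X_{:0};X_{0:}]<\infty$ and
$$\chi=I[R_0;X_{:0}|X_{0:}],\qquad \zeta=I[R_0;X_{0:}|X_{:0}],\qquad \varphi=H[R_0|X_{:0},X_{0:}].$$

The forward causal state $S^+$ is the law of the future given the past. The reverse causal state $S^-$ is the law of the past given the future. Their entropies are $C_\mu^\pm$. Each lies in a finite-dimensional space. The *dimension* of a random vector or line is the limit, as $s\to\infty$, of $1/s$ times its entropy after rounding to precision $e^{-s}$.

### B. The Trade-off

**Theorem 1.** *For every such process the following hold.*

*(a) The states $S^+$ and $S^-$ have the same dimension $d$.*

*(b) Every presentation with $\varphi\le\varepsilon$ satisfies*
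$$\chi+\zeta\ge(d-o(1))\log(1/\varepsilon)\qquad(\varepsilon\to0),$$
*where the error term depends only on the process.*

*(c) For each $\theta\in[0,1]$ there are presentations with $\varphi\le\varepsilon$ and*
$$\chi=(\theta d+o(1))\log(1/\varepsilon),\qquad \zeta=((1-\theta)d+o(1))\log(1/\varepsilon).$$

*(d) These are equivalent: some presentation has $\varphi=0$; $d=0$; $C_\mu^+<\infty$; $C_\mu^-<\infty$.*

In particular, $\inf\{H[R_0]:\varphi\le\varepsilon\}=(d+o(1))\log(1/\varepsilon)$.

### C. Causal States as Vectors

Restrict the $T_x$ to the span of the rows $\pi T_w$, and factor out the rows that annihilate every $T_w\mathbf 1$. This gives matrices $\tau_x$ with $P(w)=\pi\tau_w\mathbf 1$, for which the rows $\pi\tau_w$ and the columns $\tau_w\mathbf 1$ both span. The nonnegative rows map onto a polyhedral cone $\mathcal C$ that each $\tau_x$ preserves. For $P(w)>0$ put
$$S^+_w=\pi\tau_w/P(w),\qquad S^-_w=\tau_w\mathbf 1/P(w).$$
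Along the past and the future, these are bounded martingales whose limits represent $S^+$ and $S^-$. Since $P(ww')=P(w)P(w')S_w^+S_{w'}^-$, the joint law of past and future has the bounded density $S^+S^-$ with respect to the product of their laws.

**Lemma 1.** *(i) The $\tau_w$ span the full matrix algebra. (ii) With $\epsilon_w=\|\tau_w-P(w)S_w^-S_w^+\|$, we have $\sum_{|w|=n}\epsilon_w\le Ce^{-cn}$.*

**Proof.** The Cesàro limit of the powers of $\sum_x\tau_x$ is $\mathbf 1\pi$. So the span contains every $\tau_w\mathbf 1\pi\tau_{w'}$, proving (i).

Tested against $\pi\tau_y$ and $\tau_z\mathbf 1$, the matrix $\tau_w/P(w)$ has entries $P(ywz)/P(w)\le1$. Subtracting $S^-_wS^+_w$ leaves the conditional covariance of $y$ and $z$ given $w$, which is a $2\times2$ minor. The information $I[X_{-k:0};X_{n:n+k}|X_{0:n}]$ is an increment of a bounded increasing sequence, so it tends to zero. By Pinsker's inequality the covariances tend to zero in mean. Hence $\sum_{|w|=n}\|\wedge^2\tau_w\|^{1/2}\to0$. As in Ref. [15], this sum is submultiplicative and so decays exponentially. Up to a constant it bounds $\sum\epsilon_w$. ∎

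## III. Causal States and Random Walks

### A. Regeneration

Let $G\subset\mathrm{SL}(V)$ be a connected semisimple group that acts irreducibly and proximally. Choose the inner product so that $G$ is closed under transposition. An *admissible walk* is an i.i.d. sequence $(g_n)_{n\in\mathbb Z}$ in $G$ with finite Shannon entropy and $\mathbb E\|g_1\|^c<\infty$, whose values generate a Zariski dense semigroup. We allow $\dim V=1$. Its *transpose* is $(g_{1-n}^T)$. Let $v$ and $u$ be the limiting image lines of $g_1g_2\cdots$ and $g_0^Tg_{-1}^T\cdots$.

**Lemma 2.** *The hidden path can be cut into i.i.d. blocks, with exponential length tails, that carry an admissible walk with the following property. In the stationary version, let $\mathsf B$ record the block containing the origin, the next block, and the position of the origin. Number these two blocks $-1$ and $0$. Then $H[\mathsf B]<\infty$. Given $\mathsf B$, the states $S^+$ and $S^-$ are the normalized images of $u$ and $v$ under injective linear maps that preserve the pairing up to a scalar.*

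**Proof.** Fix a hidden state and a loop at it whose output $w_0$ gives $\tau_{w_0}$ the least possible nonzero rank. Say the loop consists of $j$ excursions. Group the excursions of the path $j$ at a time, and end a block after each group equal to the loop.

Let $W$ be the row space of $\tau_{w_0}$. By minimality of the rank, each $\tau_{yw_0}$ acts on $W$ either invertibly or as zero. The invertible ones form a semigroup, which is irreducible by Lemma 1(i). Let $\mathbf H$ be its Zariski closure.

If $P(w_0yw_0)>0$, a hidden path with this output can be completed to a concatenation of blocks using one of finitely many prefixes and suffixes. So finitely many two-sided translates of the closure of the block semigroup cover $\mathbf H$. The two groups therefore have the same identity component $\mathbf H^0$. Merge consecutive blocks until their product first lies in $\mathbf H^0$. The new blocks are i.i.d. with exponential tails, and their matrices $\gamma_n$ generate a Zariski dense subsemigroup of $\mathbf H^0$. By Clifford's theorem, $W=\bigoplus W_i$ with each $W_i$ irreducible under $\mathbf H^0$.

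By Lemma 1(ii) and Borel–Cantelli, every limit point of the normalized product $\gamma_1\cdots\gamma_n$ has rank one, with column proportional to the reverse causal state restricted to $W$. A block-diagonal matrix of rank one is supported on a single $W_i$. The index of this dominant block is a tail variable, so it is constant. The same reasoning applies to $\gamma_{1-n}\cdots\gamma_0$ and the forward causal state. It gives the same index, since the two products have the same law.

The action on this $W_i$ is irreducible and proximal, so the center acts by scalars. Removing the scalars gives an admissible walk on $V=W_i^*$.

Finally, write the output of blocks $-1$ and $0$ as $yy'$, split at the origin. The required maps are induced by $(\gamma_{-1}\gamma_0)^{-1}\tau_y$ and $\tau_{y'}$. They have the stated properties because $\tau_y\tau_{y'}=\gamma_{-1}\gamma_0$ on $W$. ∎

By dominated convergence over the values of $\mathsf B$, the states $S^+$ and $S^-$ have the dimensions of $u$ and $v$.

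### B. Definitions

Take an Iwasawa decomposition $G=NAK$ with $N$ lower triangular. Let $M$ be the centralizer of $A$ in $K$, with identity component $M_0$. Let $P^+=(MAN)^T$, and let $v_+$ be a unit highest weight vector. Write $\mathfrak n=\bigoplus\mathfrak g_\alpha$ for the root decomposition, with $m_\alpha=\dim\mathfrak g_\alpha$. Define a Markov chain on $K$ by
$$k_0g_1\cdots g_n=c_na_nk_n,\qquad c_n\in N,\ a_n\in A .$$
We use the following published facts.

- **(F1)** The products $g_1\cdots g_n$ have a limit flag $\mathsf f\in G/P^+$, whose law has Zariski dense support. In every irreducible proximal representation, the line of $\mathsf f$ is the limiting image line. It lies within $\delta$ of any given hyperplane with probability at most $C\delta^c$ [16, Chaps. 4, 10, 14].
- **(F2)** There is a vector $\lambda$ in the open Weyl chamber such that $\log a_n-n\lambda$ is a bounded term plus a martingale whose increments have all moments. It obeys a central limit theorem with nondegenerate covariance [16,17].
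- **(F3)** The chain $k_n$ has finitely many ergodic stationary laws [18].
- **(F4)** The group $M_0$ acts irreducibly on each $\mathfrak g_\alpha$ [19].

Left multiplication by $M$ commutes with the chain, so each law in (F3) is $M_0$-invariant. Fix one. Let $\omega=(k_n,g_n)_{n\in\mathbb Z}\in\Omega$ be the resulting ergodic process, with shift $\mathsf T$. Let $\mathcal P_n$ be its history through time $n$, and $\mathcal P=\mathcal P_0$.

Define $\xi\in N$ by $k_0\mathsf f=\xi P^+$. By (F1), $\|\xi\|$ has a power tail. Put $\xi_n=\xi\circ\mathsf T^n$ and $F_n=\xi_n^{-1}k_n$. Then
$$k_0v=\mathbb R\,\xi v_+,\qquad \xi=c_na_n\xi_na_n^{-1},\qquad F_0g_1\cdots g_n=a_nF_n .\tag{1}$$
Conjugation by $a_n$ multiplies $\mathfrak g_\alpha$ by a factor $e^{-\sigma_\alpha(n)}$, where $\sigma_\alpha$ has drift $\lambda_\alpha>0$.

For a connected subgroup $U\subset N$ normalized by $A$, define
$$h(U)=I[g_1;\xi U|\mathcal P].$$
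By Eq. (1) and the chain rule, $I[g_1,\ldots,g_n;\xi U|\mathcal P]=nh(U)$. Call $U$ *standard* if its Lie algebra is a sum of root spaces. In that case put $\Lambda(U)=\sum m_\alpha\lambda_\alpha$, summed over the roots outside $U$.

For a set $D$ of simple factors of $G$, let $N_D$ be their part of $N$, and let $\mathrm{Ad}_D$ be the adjoint action on them. Define
$$\eta(D)=\sup_{C}\limsup_{n\to\infty}\tfrac1nH[\mathrm{Ad}_D(g_1\cdots g_n)\text{ rounded to }e^{-Cn}].$$

Finally, split $v_+^\perp=\bigoplus V_\beta$ into weight spaces. Label them so that $a_n$ multiplies $V_\beta$ by $e^{-\sigma_\beta(n)}$ relative to $v_+$, with drift $\lambda_\beta>0$. Then $\mathfrak g_\beta v_+\subset V_\beta$, where $\mathfrak g_\beta=0$ if $\beta$ is not a root. Let $\prec$ be any total order on the labels that refines the order of the $\lambda_\beta$. Let $U_\beta$ be the standard subgroup whose roots either kill $v_+$ or are $\succeq\beta$. Define $U'_\beta$ in the same way with $\succ\beta$. The coset $\xi U_\beta$ determines the components of $\xi v_+$ that precede $\beta$. Put
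$$d_\beta=\big(h(U'_\beta)-h(U_\beta)\big)/\lambda_\beta ,$$
and let $x_\beta$ be the orthogonal projection of $\xi v_+$ on $\mathfrak g_\beta v_+$.

### C. Properties

In a group with a left-invariant metric, *cells* are the Voronoi cells of a maximal $1$-separated set. We use two routine estimates without comment. First, under polynomial growth, the cell of a point within random distance $\rho$ of a known point has conditional entropy $O(1+\mathbb E\log(1+\rho))$. Second, by the moment bounds above, exceptional events of probability $o(1)$ change our entropies of order $n$ by $o(n)$.

The next two lemmas are proved in App. A.

**Lemma 3.** *Let $U\triangleleft U_1$ be connected subgroups of $N$ normalized by $A$. Using a polynomial section, let $y\in U_1/U$ be the position of $\xi U$ within $\xi U_1$. Let $[y]_r$ be the cell of $e^{-r\lambda}ye^{r\lambda}$. Then*
$$H\big[[y]_r\,\big|\,\mathcal P,\xi U_1\big]=r\,(h(U)-h(U_1))+o(r).$$

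**Lemma 4.** *(i) The dimension of $v$ is $\sum_\beta d_\beta$, for any choice of $\prec$. (ii) If $\mathfrak g_\beta v_+\ne0$ and $\varpi$ is an orthogonal projection on a subspace of it, then*
$$I[g_1;\varpi x_\beta|\mathcal P,\xi U_\beta]\ge\lambda_\beta d_\beta\operatorname{rank}(\varpi)/m_\beta .$$

The following is proved in App. B.

**Theorem 2.** *For every admissible walk and every standard subgroup $U$,*
$$h(U)=\min_S\big[\eta(S^c)+\Lambda(U)-\Lambda(UN_S)\big],$$
*where $S$ ranges over sets of simple factors.*

Neither $\lambda$ nor $\eta$ changes under transposition. So a walk and its transpose have the same numbers $d_\beta$ for every order $\prec$. With Lemmas 2 and 4(i), this proves Theorem 1(a), and $d=\sum_\beta d_\beta$.

## IV. Required Memory

### A. Rectangles

A *$\delta$-rectangle* is a pair of closed sets of lines $(\mathcal U,\mathcal V)$ such that $|\langle u_1\wedge u_2,v_1\wedge v_2\rangle|\le\delta$ for all unit vectors $u_i$ from $\mathcal U$ and $v_i$ from $\mathcal V$.

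**Proposition 1.** *Let $Z$ be coupled arbitrarily to an admissible walk. Suppose $Z$ determines an $e^{-s}$-rectangle that contains $(u,v)$ with probability $p$. Then, uniformly in $Z$,*
$$I[Z;g_{>0}|g_{\le0}]+I[Z;g_{\le0}|g_{>0}]\ge p\,d\,s-o(s).$$

We first draw the consequences.

**Proof of Theorem 1(b).** Past and future are independent given $R_0$. So $\Pr(R_0=r|X)$ is a function of the past, times a function of the future, divided by $S^+S^-$.

Draw two pasts and two futures independently given $R_0$. Let $p_{ij}$ be the posterior probability of $R_0$ given past $i$ and future $j$. Then
$$\frac{(S_1^+S_1^-)(S_2^+S_2^-)}{(S_1^+S_2^-)(S_2^+S_1^-)}=\frac{p_{12}p_{21}}{p_{11}p_{22}} .$$
Each $-\log p_{ij}$ is nonnegative with mean $\varphi$, and $S^+S^-$ is bounded. Hence
$$\mathbb E\,|\langle S_1^+\wedge S_2^+,S_1^-\wedge S_2^-\rangle|\le C\varphi .\tag{2}$$

Let $Z$ consist of $R_0$ and $j=\lceil\log(1/\varepsilon)\rceil$ fresh samples of each of $S^\pm$ given $R_0$. In any finite list of vectors, a basis of maximal volume expresses all the others with coefficients in $[-1,1]$. By exchangeability, the true $S^\pm$ is such a combination of the samples with probability $1-O(1/j)$. By Eq. (2), with probability $1-O(1/j)$, all minors formed from these combinations are at most $j^5\varepsilon$. Keep the combinations that are normalized like causal states. Through Lemma 2, for each value of $\mathsf B$ they give an $e^{-s}$-rectangle with $s\sim\log(1/\varepsilon)$, which contains $(u,v)$ with probability $1-o(1)$.

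Couple $Z$ to the blocks so that they are independent given $X$. Given $\mathsf B$, the earlier and later blocks are independent. It follows that
$$I[Z;g_{>0}|g_{\le0},\mathsf B]\le I[Z;X_{0:}|X_{:0},\mathsf B]\le\zeta+H[\mathsf B],$$
and likewise in reverse with $\chi$.

A value of $\mathsf B$ specifies blocks $-1$ and $0$, an event of some probability $p>0$ for the i.i.d. walk. Apply Proposition 1 with $Z$ blank off this event, and divide by $p$. The two informations, conditioned on this value, then sum to at least $ds-o(s)$. Fatou's lemma over the values of $\mathsf B$ finishes the proof. ∎

**Proof of Theorem 1(d).** If $\varphi=0$, Eq. (2) shows that each state of positive probability gives a fixed $0$-rectangle of positive probability. Proposition 1 with constant $Z$ then forces $d=0$. If $\dim V>1$, then (F1) gives $d>0$. So $d=0$ implies $\dim V=1$ and $C^\pm_\mu\le H[\mathsf B]$. Finally, if either complexity is finite, the corresponding ε-machine, time reversed if necessary, is a presentation with $\varphi=0$. ∎

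### B. The Cost of a Rectangle

At each scale, the directions in which $\mathcal V$ is not thin are dual to directions in which $\mathcal U$ is thin. We show that each direction is paid for by one side or the other.

**Proof of Proposition 1.** *Step 1: Coordinates.* Mark objects of the transposed walk with a star. Its limit flag is $k_0^TP^+=F_0^TP^+$, and also $F_0^{*-1}P^+$. Together with the symmetric statement, this gives $F_0^*F_0^T\in MA$. By Eq. (1), $\sigma^*_\beta(n)$ equals the increment of $\sigma_\beta$ over $[-n,0]$, up to an error bounded in probability.

By (F1), (F2), and Burkholder's inequality, there is an event of probability $p-o(1)$ on which $(u,v)$ is in the rectangle and both walks satisfy the following, for all $n\le Cs$:

- $\|F_0^{\pm1}\|\le s$ and $\log\|\xi_n\|\le s^{0.1}$;
- $|\sigma_\beta(n)-n\lambda_\beta|\le s^{0.55}$;
- this last deviation changes by at most $s^{0.35}$ over any $Cs^{0.6}$ steps.

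Work on this event. Give lines coordinates $x,x^*\in v_+^\perp$ through $F_0v'\propto v_++x$ and $F_0^{-T}u'\propto v_++x^*$. For lines of the rectangle with $|x|,|x^*|\le1$, we have $|\langle x^*,x\rangle|\le s^Ce^{-s}$. John's theorem gives an orthonormal basis $e_i$ and numbers $s_i\in[0,s]$ such that
$$|\langle x,e_i\rangle|\le s^Ce^{-s_i},\qquad|\langle x^*,e_i\rangle|\le s^Ce^{-(s-s_i)} .$$
Divide $[s^{0.7},s-s^{0.7}]$ into *stretches* of length $s^{0.6}$, and discard those within $s^{0.7}$ of some $s_i$. For $r$ in a remaining stretch, put $W=\operatorname{span}\{e_i:s_i<r\}$. Then
$$\operatorname{dist}(x,W)\le e^{-r-s^{0.65}},\qquad\operatorname{dist}(x^*,W^\perp)\le e^{-(s-r)-s^{0.65}}.\tag{3}$$

*Step 2: Rescaling the weights.* Put $\ell=s^{0.4}$. For a stretch that starts at $r_0$, let $\delta_\beta$ and $\delta^*_\beta$ be the rounded deviations of $\sigma_\beta$ and $\sigma^*_\beta$ at times $r_0/\lambda_\beta$ and $(s-r_0)/\lambda_\beta$. Choose independent uniform integers $\kappa_\beta\in[0,s^{0.45}]$, common to all stretches. Let $B$ multiply $V_\beta$ by $e^{b_\beta}$, where
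$$b_\beta=\tfrac12(\delta_\beta-\delta_\beta^*)+\kappa_\beta .$$
With $\bar\delta_\beta=\frac12(\delta_\beta+\delta^*_\beta)$, define the rounded times
$$n_\beta=(r-\bar\delta_\beta+\kappa_\beta)/\lambda_\beta,\qquad n^*_\beta=(s-r-\bar\delta_\beta-\kappa_\beta)/\lambda_\beta .$$
Then $\sigma_\beta(n_\beta)=r+b_\beta$ and $\sigma^*_\beta(n^*_\beta)=s-r-b_\beta$, up to $O(s^{0.35})$.

Let $\Pi$ be the orthogonal projector on $BW$, with diagonal blocks $\Pi_\beta$. Call the stretch *good* if:

1. the times $n_\beta$ and $n_\beta^*$ decrease along one common order $\prec$;
2. the off-diagonal blocks of $\Pi$ are $O(e^{-2\ell})$.

Each condition fails with probability $o(1)$. For the first, only distinct weights with equal drift matter. By (F2), their values of $\bar\delta$ differ by more than $s^{0.48}$ with probability $1-o(1)$.

For the second, split the Plücker vector of $BW$ according to the number of factors from each $V_\beta$. The log-norms of two components differ by a fixed amount plus a nonzero integer combination of the $\kappa_\beta$. So one component dominates by a factor $e^{2\ell}$ with probability $1-O(\ell s^{-0.45})$. The Plücker vector is then an approximate eigenvector of the derivation induced by each weight projector. Equivalently, $\Pi$ commutes with these projectors up to $O(e^{-2\ell})$.

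The good stretches therefore have expected total length $ps-o(s)$. Let $Y$ record which stretches are good, all the integers above, the $\Pi_\beta$ to precision $e^{-2\ell}$, and $\xi,\xi^*,F_0^*F_0^T$ to precision $e^{-s^{0.6}}$. Then $H[Y]=O(s^{0.8})$, so conditioning on $Y$ changes each information by $o(s)$. From now on $\Pi_\beta$ denotes its recorded symmetric approximation.

*Step 3: What $Z$ reveals.* Let $\hat\xi$ be the recorded value of $\xi$, and put $y=B(\hat\xi^{-1}\xi v_+-v_+)$. Let $\mathcal D_r$ list the binary digits of each $V_\beta$ coordinate of $\hat\xi^{-1}\xi v_+$ down to scale $e^{-r-b_\beta}$. It locates $y$ within $O(e^{-r})$. Tile each good stretch with windows $[r,r+\ell]$, omitting the last one. Each $\mathcal D_r$ then refines those of all earlier windows.

Compare $v$ with any line of $\mathcal V$ that has the same $\mathcal D_r$. By Eq. (3) and condition 2, their values of $(1-\Pi_\beta)y_\beta$ agree within $O(e^{-r-2\ell})$. Let $O_\beta$ be this vector computed from $\mathcal D_{r+\ell}$ and rounded to $e^{-r-\ell}$. The tuple $(O_\beta)$ has entropy $O(1)$ given $Z,\mathcal D_r,\mathcal P,Y$. Hence
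$$I[Z;\mathcal D_{r+\ell}|\mathcal D_r,\mathcal P,Y]\ge\sum_\beta H[O_\beta|O_{\prec\beta},\mathcal D_r,\mathcal P,Y]-O(1).\tag{4}$$

Condition the $\beta$ term further on $\mathcal P_n$ and $\xi U_\beta$, where $n=n_\beta$. This determines $O_{\prec\beta}$. It also determines $\mathcal D_r$ up to entropy $O(s^{0.35})$. Indeed, by Eq. (1),
$$\hat\xi^{-1}\xi v_+=(\hat\xi^{-1}c_n)\,a_n\xi_na_n^{-1}v_+ .$$
The matrix $B\hat\xi^{-1}c_nB^{-1}$ is known and bounded on $v_+^\perp$. The components of $a_n\xi_na_n^{-1}v_+$ that precede $\beta$ are known. After multiplication by $B$, the others have size at most $e^{-r+O(s^{0.35})}$, since $n\ge n_{\beta'}$ for $\beta'\succeq\beta$.

Up to $o(\ell)$, the $\beta$ term in Eq. (4) is therefore at least
$$\sum_m I[g_{m+1};O_\beta|\mathcal P_m,\xi U_\beta,Y],\qquad n_\beta\le m<n_\beta+(\ell-s^{0.38})/\lambda_\beta .\tag{5}$$
Compress $\Pi_\beta$ to $\mathfrak g_\beta v_+$, and let $\varpi_\beta$ project on the eigenspaces with eigenvalue at most $1/2$. Given the conditioning in Eq. (5), $y_\beta$ is a known vector plus $e^{b_\beta-\sigma_\beta(m)}x_\beta\circ\mathsf T^m$. So $O_\beta$ determines $\varpi_\beta x_\beta\circ\mathsf T^m$ with error $o(1)$.

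*Step 4: Averaging.* Fix $\beta$ with $\mathfrak g_\beta v_+\neq0$ and fix an order $\prec$. For $m\le Cs$, let $\varpi^{(m)}=\varpi_\beta$ if $m$ occurs in Eq. (5) for a window with this order, and let it be zero otherwise. Moving $Y$ from the conditioning to the second argument costs at most $H[Y]$ in total, by the chain rule.

The sequence $\varpi^{(m)}$ changes $o(s)$ times. So, for uniform $m$, every limit law of $(\mathsf T^m\omega,\varpi^{(m)})$ is invariant under $\mathsf T\times\mathrm{id}$. By ergodicity it is a product law. Mutual information is convex in the channel and lower semicontinuous. With Lemma 4(ii), the terms of Eq. (5) thus sum to at least $\sum_m\lambda_\beta d_\beta\,\mathbb E\operatorname{rank}(\varpi^{(m)})/m_\beta-o(s)$. Summing over $\beta$ and $\prec$ gives
$$I[Z;g_{>0}|g_{\le0}]\ge\mathbb E\sum_{\text{good stretches}}s^{0.6}\sum_\beta d_\beta\frac{\operatorname{rank}\varpi_\beta}{m_\beta}-o(s).$$

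Repeat Steps 3 and 4 for the transposed walk, with $s-r$, $B^{-1}$, and $\Pi_\beta$ in place of $r$, $B$, and $1-\Pi_\beta$. Its own coordinates differ from $x^*$ by a recorded element of $MA$, which does not affect ranks. The order is the same by condition 1, and the $d_\beta$ are the same by Theorem 2. The eigenvalues above $1/2$ are now used, so the ranks are $m_\beta-\operatorname{rank}\varpi_\beta$. Adding the two bounds proves the proposition. ∎

## V. Coarse-Grained Bidirectional Machines

We now prove Theorem 1(c). If $d=0$, the forward ε-machine suffices, so assume $d>0$. The presentation will usually hold $S^+$ to precision about $e^{-\theta s}$ and $S^-$ to precision about $e^{-(1-\theta)s}$. Rare restarts and corrections make it exact.

### A. Segments

Put $\delta=e^{-s}$, and choose $m=O(s)$ with $\sum_{|w|=m}\epsilon_w\le\delta^2$. By Lemma 1, $O(s)$ symbols determine $S^+$ to precision $\delta$ with high probability. So $d>0$ implies a positive entropy rate. We may therefore fix a marker word of length $O(\log s)$ and probability between $s^{-C}$ and $s^{-2}$.

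A *cut* is a time at which the marker ends, provided it ended at none of the preceding $m$ times. An automaton with $s^{O(1)}$ states detects cuts, and they have frequency at most $s^{-2}$. From any hidden state, a marker-free interval of length $m$ soon occurs with probability at least $1/2$, and the next marker is then a cut. So for some $L=s^{O(1)}$, the gap around the origin exceeds $jL$ with probability at most $\delta^j$, for every $j\geq1$. The $m$ symbols after a cut form its *closing word* $w$. A *segment* $yw$ runs from the end of one closing word to the end of the next.

Let $e_1,\ldots,e_k$ generate $\mathcal C$, with $e_i\mathbf 1=1$. Write $S_w^+=\sum t_ie_i$ with $t_i\ge0$, and put $\beta_w=\sum_{t_i\ge\delta}t_ie_i$. For $q\in\mathcal C$, the vector $q\tau_w$ is within $C(q\mathbf 1)\epsilon_w$ of $(q\tau_w\mathbf 1)S_w^+$. By Hoffman's bound [20], the distance from a point to a nonempty polyhedron with fixed constraint matrix is at most a constant times its constraint violation. So $q\tau_w$ has nonnegative coefficients within $C(q\mathbf 1)\epsilon_w$ of $(q\tau_w\mathbf 1)t_i$. Put
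$$\alpha_w=(\beta_w\mathbf 1)\big(\tau_w\mathbf 1-C\delta^{-1}\epsilon_w\mathbf 1\big),\qquad e_{w,0}=\beta_w/\beta_w\mathbf 1,\qquad e_{w,i}=e_i .$$
It follows that
$$q\tau_w=\max(q\alpha_w,0)\,e_{w,0}+\sum_{i\ge1}r_i\,e_{w,i},\qquad r_i\ge0.\tag{6}$$
Summed over all $w$, the $r_i$ total $O(\delta)\,q\mathbf 1$.

Define a Markov chain on *labels* $(w,i)$. From a label with vector $q_0$, emit the segment $yw$ and move to $(w,i)$ with probability equal to the coefficient of $e_{w,i}$ in Eq. (6), taken at $q=q_0\tau_y$. By induction, the output from this label has word probabilities $q_0\tau_z\mathbf 1$. Take a stationary version on a recurrent class. The Cesàro limit in Lemma 1 shows that its output is exactly the given process. Each segment ends with $i\ne0$ with probability $O(\delta)$.

### B. States

Put $\ell=\lceil\sqrt s\rceil$ and $\rho=e^{-c\ell/5}$, with $c$ from Lemma 1. Consider a segment with $\ell\le|y|\le L$ that ends with $i=0$. Split $y=z_1\cdots z_J$ into words of length $\ell$, the last having length in $[\ell,2\ell)$. Write
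$$M_j=\tau_{z_j}/P(z_j),\quad A_j=S^-_{z_j},\quad B_j=S^+_{z_j},\quad B_0=q_0,\quad A_{J+1}=\alpha_w/P(w).$$
Call the segment *regular* if $\|A_{J+1}-S_w^-\|\le1$ and
$$\|M_j-A_jB_j\|\le\rho^4\quad(1\le j\le J),\qquad B_jA_{j+1}\ge\rho\quad(0\le j\le J).$$
These are the hypotheses of an avalanche principle [21]. They imply that
$$q\mapsto\frac{qM_j}{qM_j\mathbf 1}=B_j+\frac{q(M_j-A_jB_j)}{qA_j}$$
maps the $\rho^2$-ball about $B_{j-1}$ into the $C\rho^3$-ball about $B_j$, with Lipschitz constant $C\rho^2$. The same holds for columns in reverse.

Define $q_j$ by normalizing $q_{j-1}M_j$ and rounding to precision $\delta_+=\rho^3e^{-\theta s}$. Starting from $p_J=A_{J+1}$, define $p_{j-1}$ by normalizing $M_jp_j$ and rounding to precision $\delta_-=\rho^3e^{-(1-\theta)s}$. By contraction, these stay within $O(\delta_\pm)$ of the unrounded iterates. Put
$$Q=(1-2\delta)\,P(w)\,(q_Jp_J)\prod_{j=1}^JP(z_j)\frac{q_{j-1}M_jp_j}{q_jp_j}.$$

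Apart from the factor $1-2\delta$, this is the true probability $q_0\tau_y\alpha_w$ with the projectors $p_jq_j/(q_jp_j)$ inserted. Insert them from left to right. Each insertion multiplies the value by a cross-ratio of two rows within $O(\delta_+)$ and two columns within $O(\delta_-)$. That cross-ratio is $1+O(\delta_+\delta_-\rho^{-2})$. So, for large $s$,
$$1-3\delta\le Q/(q_0\tau_y\alpha_w)\le1 .$$
Declare a regular segment *compressed* with this probability.

The states are as follows.

- At a boundary between segments, the state is the label.
- Inside an uncompressed segment, it holds both labels, the whole segment, and the position.
- During $z_j$ in a compressed segment, it holds $j,z_j,q_{j-1},p_j$, the position, the cut detector's state, and whether $j=J$.
- During the closing word of a compressed segment, it holds $w$ and the position.

A compressed segment has probability $Q$. This probability, the regularity tests, the recursions, and the cut constraints all factor over consecutive states. The states and symbols therefore form a stationary HMM, which is a presentation of the process.

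### C. Properties

Given $X$, the state $R_0$ has boundedly many possible values. They are indexed by the two label indices and by whether the segment is compressed. With probability $1-O(L\delta)$, both indices are zero and the segment is compressed exactly when it is regular. Fano's inequality gives $\varphi\le e^{-s+o(s)}$.

For adjacent words $z,z'$ at given positions, $\Pr(S_z^+S^-_{z'}<2\rho)\le2\rho$. Combine this with Lemma 1(ii) and a union bound over $s^{O(1)}$ positions. Uncompressed segments with $|y|\geq\ell$ then have probability $e^{-\Omega(\sqrt s)}$ and contribute $o(1)$ to the entropy. The remaining states within $O(s)$ steps of a cut have probability $O(1/s)$ and entropy $O(s)$.

At all other times, with high probability, contraction puts $q_{j-1}$ and $p_j$ within $O(\delta_\pm)$ of the true causal states at the ends of $z_j$. Those are images of the causal states at times $-2\ell$ and $2\ell$ under maps that distort by $e^{O(\sqrt s)}$. So, up to entropy $o(s)$, the state $R_0$ is determined by a forward causal state at precision $e^{-\theta s}$ and a reverse one at precision $e^{-(1-\theta)s}$. By Theorem 1(a),
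$$\chi\le H[R_0|X_{0:}]\le\theta ds+o(s),\qquad\zeta\le H[R_0|X_{:0}]\le(1-\theta)ds+o(s).$$
Theorem 1(b) makes both bounds tight. This completes the proof of Theorem 1. ∎

## VI. Examples

### A. Explosive Irreversibility

The explosive example of Ref. [1] has two forward causal states and infinitely many reverse ones, yet its $C_\mu^-$ is finite. Theorem 1(d) shows that this is forced. Reversing any finite ε-machine, exactly synchronizing or not, gives countably many causal states with finite entropy.

### B. Typical Processes

Suppose there are at least two states, the $T_x$ are invertible, and they preserve no finite union of proper nonzero subspaces. In Lemma 2, $W$ is then the whole space and is irreducible under $\mathbf H^0$. So $\dim V>1$ and $d>0$.

These conditions hold for almost every model with at least two states and two symbols. Indeed, outside countably many proper algebraic sets, the matrices are invertible and no positive powers of $T_0$ and $T_1$ share a proper nonzero invariant subspace.

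They also hold for a symmetric binary Markov chain seen through a binary symmetric channel, when both flip probabilities lie in $(0,1/2)$. That process has a two-state generator, but no countable presentation whose state is determined by the observations.

## VII. Conclusion

For finite hidden Markov processes, one number gives the growth of predictive memory, the growth of retrodictive memory, and the least cost of removing gauge information. Causal irreversibility enters only below this order. When $d>0$, gauge information is also the reason that a finite generator can exist at all.

Our results are asymptotic. They give no rate for the error terms, and the presentations of Sec. V have countably many states. The next-order term, where the two time directions can differ, remains to be found.

## Appendix A: Entropy and Dimension

**Proof of Lemma 3.** Call the left side $e(r)$. Given $\mathcal P_n$ and $\xi U_1$, Eq. (1) shows that $y$ is a known left translate of $a_n(y\circ\mathsf T^n)a_n^{-1}$. The metrics defining $[y]_{r+n}$ and $[y\circ\mathsf T^n]_r$ agree up to a factor $\exp(C|\log a_n-n\lambda|)$. So
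$$H\big[[y]_{r+n}\,\big|\,\mathcal P_n,\xi U_1\big]=e(r)+o(n),$$
uniformly in $r$. The difference between $e(r+n)$ and this quantity is $I[g_1,\ldots,g_n;[y]_{r+n}|\mathcal P,\xi U_1]$. It tends to $n(h(U)-h(U_1))$ as $r\to\infty$. Sum over $r$ in steps of $n$, and then let $n\to\infty$. ∎

**Proof of Lemma 4.** (i) Let $t_1<t_2<\cdots$ be the distinct drifts $\lambda_\beta$. Let $y_j$ be the part of $\xi v_+$ with drift $t_j$, and let $[\,\cdot\,]$ denote rounding to $e^{-s}$. Knowing $y_{\le j}$ is equivalent to knowing a standard coset of $\xi$. Call its entropy $h_j$, with $h_0=0$. The sum of the $d_\beta$ with $\lambda_\beta=t_j$ telescopes to $(h_j-h_{j-1})/t_j$.

All entropies below are conditioned on $\mathcal P$. This does not affect the dimension of $v$, since the chart has distortion $e^{o(s)}$. Lemma 3 gives
$$H\big[[y_j]\,\big|\,[y_{<j}]\big]\ge H\big[[y_j]\,\big|\,y_{<j}\big]=s(h_j-h_{j-1})/t_j+o(s).$$

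For the reverse bound, take $n=\lfloor s/t_j\rfloor$. Since $c_n$ is triangular, Eq. (1) shows that $g_1,\ldots,g_n$ and $[y_{<j}]$ determine $[y_j]$ up to entropy $o(s)$. So the left side is at most
$$nh_j-I\big[g_1,\ldots,g_n;[y_{<j}]\big]+o(s).$$
For $m<n$, the data $\mathcal P_m$ and $[y_{<j}]$ determine $y_{<j}\circ\mathsf T^m$ within $e^{-s+mt_{j-1}+o(s)}$, which tends to zero. The chain rule and lower semicontinuity bound the subtracted term below by $nh_{j-1}-o(s)$. Summing over $j$ proves (i).

(ii) View the information as a function $\iota(E)$ of the range $E$ of $\varpi$. By Lemma 3, $\iota(E)/\lambda_\beta$ is the conditional dimension of $\varpi x_\beta$. So $\iota(E+E')+\iota(E\cap E')\le\iota(E)+\iota(E')$. Also, $\iota$ is lower semicontinuous and $M_0$-invariant. Thus $\iota(E)-\lambda_\beta d_\beta\dim E/m_\beta$ attains its minimum, and its minimizers are closed under sums. The largest minimizer is $M_0$-invariant. By (F4) it is zero or the whole space, and the value at both is zero. ∎

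## Appendix B: Quotient Entropies are Time Symmetric

Define the *deficit* $\Delta(U)=\Lambda(U)-h(U)$ of a standard subgroup. Counting cells in Lemma 3, along a chain of successive normalizers, gives
$$\Delta(U)\ge\Delta(U_1)\quad\text{whenever }U\subset U_1 .\tag{B1}$$
The same count shows that if $U\triangleleft U_1$ and equality holds, then $y$ has full Euclidean dimension given $\mathcal P$ and $\xi U_1$.

**Lemma 5.** *Let $E(\omega)$ be a measurable subspace of a finite-dimensional algebraic representation of $MA$. Suppose that $E(\omega)=a_1E(\mathsf T\omega)$ and that $E$ is $M_0$-equivariant. Then $E$ is almost surely constant and $M_0A$-invariant.*

**Proof.** Suppose its Plücker vector has nonzero components of two distinct $A$-weights. Their log-ratio is stationary. It also changes over $n$ steps by a nonzero linear form in $\log a_n$, contradicting (F2). So $E$ is $A$-invariant, hence shift invariant, hence constant. ∎

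### 1. Normal Quotients

**Proposition 2.** *Let $I$ be a standard normal subgroup of $N$, and let $D$ be the set of factors $i$ with $N_i\not\subset I$. If $h(I)<\eta(D)$, then some strictly larger standard normal subgroup has the same deficit.*

**Proof.** Give $\bar S=(N/I)A$ a left-invariant, $M$-invariant Riemannian metric, and let $|z|$ be the distance to the identity. Let $z$ be independent noise with left Haar density $\psi\propto e^{-C|z|}$. Write $\operatorname{Ent}$ for differential entropy relative to left Haar measure. It is invariant under left translation, and $\operatorname{Ent}[Y]\le C+C\,\mathbb E|Y|$. Consequently, $\operatorname{Ent}[Yz]$ is within $O(1)$ of the entropy of the cell of $Y$. With $\Theta_t=\xi a_t\in\bar S$, Lemma 3 and (F2) give
$$\operatorname{Ent}[\Theta_tz|\mathcal P]=th(I)+o(t).\tag{B2}$$

*Step 1: There is entropy at finer scales.* We claim that, for some $C$ and infinitely many $n$,
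$$\operatorname{Ent}[\Theta_{Cn}z|\mathcal P,g_{>n}]\ge n(h(I)+c).\tag{B3}$$

For each $i\in D$, choose a simple root $\alpha$ of that factor outside $I$. Choose an irreducible proximal representation whose highest line has as its stabilizer the maximal parabolic $P_\alpha$. Let $v_{\mathsf f}$ be a unit vector on the line of a flag $\mathsf f$. Set
$$Q_{g,g'}(k,\mathsf f)=\|\mathrm{pr}\,k(gv_{\mathsf f}\wedge g'v_{\mathsf f})\|^2,$$
where $\mathrm{pr}$ projects on the top weight space of the exterior square. Up to the two leading components, this is the squared difference between the $\alpha$-coordinates of $kg\mathsf f$ and $kg'\mathsf f$.

If $\mathrm{Ad}_ig\ne\mathrm{Ad}_ig'$, then $Q_{g,g'}$ is not identically zero. Otherwise two distinct points of $G/P_\alpha$ would have equal $\alpha$-coordinates in a generic translated chart. That is a $G$-invariant equivalence relation. By maximality of $P_\alpha$ it would be total, but the coordinate is not constant. The semialgebraic Łojasiewicz inequality now gives
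$$\sup Q_{g,g'}\ge c\,\|\mathrm{Ad}_ig-\mathrm{Ad}_ig'\|^C(\|g\|+\|g'\|)^{-C}.$$

The function $Q$ is bilinear in $v_{\mathsf f}^{\otimes4}$ and the quadratic form $\|\mathrm{pr}\,k\cdot\|^2$. Each of these ranges over highest weight lines of an irreducible proximal representation. Applying (F1) to the walk and its transpose gives $\Pr(Q\le\delta\sup Q)\le C\delta^c$.

With probability $1-o(1)$, the product $g_1\cdots g_n$ lies in a fixed set of $e^{O(n)}$ matrices of norm $e^{O(n)}$. Fix $C_0$, and take a union bound over pairs from this set. With probability $1-o(1)$ over $k_0$ and $g_{>n}$, any two products that are $e^{-C_0n}$ apart under $\mathrm{Ad}_D$ give some $\alpha$-coordinate of $\xi$ values at least $e^{-C_1n}$ apart. For large $C$, the observation $\Theta_{Cn}z$ resolves this difference. Fano's inequality and the definition of $\eta$ give Eq. (B3).

*Step 2: Nearly equal histories with a visible displacement.* Let $\mathcal W$ be generated by $\mathcal P$, by $g_{>n}$, and by $k_n$ and $\log a_n$ rounded to $1/n$. The last two items have entropy $O(\log n)$. By Eqs. (B2) and (B3), there is a $t\in[n+\sqrt n,Cn]$ at which $\operatorname{Ent}[\Theta_tz|\mathcal W]$ increases by at least $c'>0$ in one step.

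Let $(\omega',z')$ be a conditionally independent copy of $(\omega,z)$ given $\mathcal W$ and $\Theta_tz$. Put $w=\Theta_{t+1}^{-1}\Theta'_{t+1}$. For fresh noise $z''$, convexity of relative entropy gives
$$c'\le I[\omega;\Theta_{t+1}z''|\mathcal W,\Theta_tz]\le\mathbb E\log\frac{\psi(z'')}{\psi(w^{-1}z'')}\le C\,\mathbb E|w| .$$
Also, $w$ is $zz'^{-1}$ multiplied on each side by a one-step increment of the $A$-part. So $|w|$ is uniformly integrable.

The two histories share $g_{>n}$, and $k_n'-k_n\to0$. Hence $F'_n=qF_n$, where $q\in P^+$ tends to the identity in probability. For $j\ge n+\sqrt n/2$, put $a=a_n^{-1}a_j$. Equation (1) gives
$$F_n'g_{n+1}\cdots g_j=a\,(a^{-1}qa)F_j,$$
and $a^{-1}qa$ also tends to the identity. By continuity of the Iwasawa decomposition, $k'_j-k_j\to0$ and $a_j^{-1}a'_j\to1$. Thus $\mathsf T^{t+1}\omega$ and $\mathsf T^{t+1}\omega'$ become close in the product topology, and the $A$-part of $w$ tends to the identity.

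*Step 3: A limiting measure.* Let $\mathcal M$ be the space of nonzero measures on $\bar S\times\Omega$ that integrate $\psi$, taken up to scalars. Topologize it by weak convergence after multiplying by $\psi$ and normalizing. Left translation by $\bar S$ is continuous on $\mathcal M$.

Put $\Theta^{(m)}=\Theta_m\circ\mathsf T^{-m}$. Resample $\tilde\omega$ given $\mathcal P_{-m}$, and let $\mathcal L_m(\omega)$ be the law of
$$\big(\Theta^{(m)}(\omega)^{-1}\Theta^{(m)}(\tilde\omega),\ \tilde\omega\big).$$
By Eq. (1), the σ-algebras $\sigma(\mathcal P_{-m},\Theta^{(m)}z)$ decrease in $m$. Given the $m$th, the law of $(z^{-1},\omega)$ is the normalization of $\psi\cdot z^{-1}\mathcal L_m$. By reverse martingale convergence, $\mathcal L_m$ converges almost surely in $\mathcal M$ to some $\mathcal L$.

The measure $\mathcal L_{m+1}(\mathsf T\omega)$ is the image of $\mathcal L_m(\omega)$ under $(y,\tilde\omega)\mapsto(a_1(\omega)^{-1}y\,a_1(\tilde\omega),\mathsf T\tilde\omega)$. This relation passes to the limit, by testing on functions supported where $y$ and $a_1(\tilde\omega)$ are bounded. So the stabilizer $\Gamma(\omega)$ of $\mathcal L(\omega)$ in $N/I$ satisfies $\Gamma(\omega)=a_1\Gamma(\mathsf T\omega)a_1^{-1}$.

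The pairs of Step 2 obey
$$\mathcal L_{t+1}(\mathsf T^{t+1}\omega')=w^{-1}\mathcal L_{t+1}(\mathsf T^{t+1}\omega).$$
Both histories have the original law. Lusin's theorem and a subsequential limit therefore show that $\Gamma$ is nontrivial with positive probability. By ergodicity it is nontrivial almost surely, and by recurrence and contraction it is not discrete. By Lemma 5 and (F4), its Lie algebra is a fixed nonzero sum of root spaces.

Resampling $g_{>0}$ translates $\mathcal L$ by $\xi'^{-1}\xi$, and these elements are Zariski dense. So this Lie algebra is an ideal, and it contains a root space $\mathfrak g_\alpha$ that is central in $N/I$. The scalar by which $\exp X$ multiplies $\mathcal L$, for $X\in\mathfrak g_\alpha$, is $e^{l_\omega(X)}$ with $l_\omega$ linear. The form $l_\omega$ is stationary but is rescaled by $e^{\pm\sigma_\alpha(n)}$ under $\mathsf T^n$, so it vanishes. Thus $\mathcal L$ is invariant under $\exp\mathfrak g_\alpha$.

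*Step 4: Invariance gives entropy.* Let $I'=I\exp\mathfrak g_\alpha$. Let $Y$ be uniform on the ball of radius $e^{L\lambda_\alpha}$ in $\exp\mathfrak g_\alpha$. The function $\int\psi(y^{-1}z)\,d\mathcal L$ is left invariant under this normal subgroup, hence right invariant. So the conditional density of $\Theta_tz$, evaluated at $\Theta_tzY$ and at $\Theta_tz$, has a bounded log-ratio that tends to zero in probability. Put $O=\Theta_{t+L}zY$. The cross-entropy inequality gives, as $t\to\infty$,
$$\operatorname{Ent}[\Theta_{t+L}z|\mathcal P]+o(1)\ge\operatorname{Ent}[O|\mathcal P]=I[g_1,\ldots,g_t;O|\mathcal P]+\operatorname{Ent}[\Theta_LzY|\mathcal P].$$

Splitting into quotient and fiber, and using Eq. (B2) for $I'$, bounds the last term below by $L(h(I')+m_\alpha\lambda_\alpha)-o(L)$. For fresh noise $z'$, we have $\mathbb E|e^{L\lambda}O^{-1}\Theta_tz'|=o(L)$, because conjugation by $e^{L\lambda}$ makes $Y$ bounded and does not expand $z$. So the information term is at least
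$$I[g_1,\ldots,g_t;\Theta_tz'|\mathcal P]-o(L)=\operatorname{Ent}[\Theta_tz|\mathcal P]-o(L).$$
Sum over $t$ in steps of $L$, and then let $L\to\infty$. This gives $h(I)\ge h(I')+m_\alpha\lambda_\alpha$. With Eq. (B1), $\Delta(I)=\Delta(I')$. ∎

### 2. Nonnormal Quotients

Say that $U$ has *dense fibers* if the law of $\xi$ given $\mathcal P$ and $\xi U$ has Zariski dense support in $\xi U$.

**Lemma 6.** *Every standard $U$ contains a standard $U'$ with dense fibers such that $\mathcal P$ and $\xi U$ determine $\xi U'$. In particular, $h(U')=h(U)$.*

**Proof.** Let $Z(\omega)\subset U$ be the Zariski closure of $\xi^{-1}$ times the conditional support. Conditioning also on $g_1$ shows that $a_1Z(\mathsf T\omega)a_1^{-1}\subset Z(\omega)$. In each degree, the dimension of the vanishing ideal is therefore monotone along orbits. Stationarity forces equality. By Lemma 5, $Z$ is constant and $M_0A$-invariant.

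Two conditionally independent samples satisfy $\xi Z=\xi'Z$. So $yZ=Z$ for a Zariski dense set of $y\in Z$, and $Z$ is an algebraic subgroup. By (F4) it is standard. Take $U'=Z$. ∎

**Proposition 3.** *Let $U\subset N_S$ be standard with dense fibers, and let $I$ be its normal closure. If $\Delta(I)=\Delta(N_S)$, then $\Delta(U)=\Delta(N_S)$.*

**Proof.** Condition throughout on $\mathcal K=\sigma(\mathcal P,\xi N_S)$, and write $\xi$ for its component in $N_S$. By the remark after Eq. (B1), $\xi I$ has full dimension.

*Step 1: A graded group.* Put $f=0$ on the roots of $U$. For other roots, define recursively
$$f(\gamma)=\min\big\{\lambda_\gamma,\ f(\alpha)+f(\beta):[\mathfrak g_\alpha,\mathfrak g_\beta]=\mathfrak g_\gamma\big\}.$$
By (F4), every nonzero bracket of root spaces is a root space. Then $f>0$ outside $U$, $f(\gamma)=\lambda_\gamma$ outside $I$, and $f(\gamma)<\lambda_\gamma$ inside $I$. Let $\mathfrak r$ and $\mathfrak w$ be the sums of the root spaces outside $U$ and outside $I$, respectively. Put $\bar f=\sum m_\alpha f(\alpha)$.

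Let $E_t$ multiply $\mathfrak g_\alpha$ by $e^{-tf(\alpha)}$. In the coordinates $E_t^{-1}\log$, the group law converges exponentially to that of a graded group. Only the brackets with $f(\gamma)=f(\alpha)+f(\beta)$ survive. In the graded algebra, $\mathfrak r$ is an ideal and $\mathfrak w$ is a subalgebra. Each root of $I$ outside $U$ is a surviving bracket, so $\mathrm{Ad}(U)\mathfrak w$ generates $\mathfrak r$.

Let $[\xi]_t$ be the cell of $\xi$ for the left-invariant metric that is standard at the identity in these coordinates. These metrics have uniformly polynomial growth, and their cells have volume comparable to $e^{-t\bar f}$. We will show that
$$H\big[[\xi]_T\big]\ge T\bar f-o(T).\tag{B4}$$

*Step 2: Replicas.* Draw histories $\omega^1,\ldots,\omega^q$ independently given $\mathcal P$ and $\xi U$. Put $y_j=(\xi^1)^{-1}\xi^j\in U$. In the graded group, consider the polynomial map
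$$\Phi(w_1,\ldots,w_q)=\prod_jy_jw_jy_j^{-1}$$
from $(\exp\mathfrak w)^q$ to $\exp\mathfrak r$. The Zariski closure of its image is irreducible and increases with $q$, so it stabilizes. By density of the fibers, every tail of the sequence $\mathrm{Ad}(y_j)\mathfrak w$ almost surely generates $\mathfrak r$. The stable closure is therefore $\exp\mathfrak r$. Given $\epsilon>0$, fix $q$ so that $\Phi$ is dominant with probability at least $1-\epsilon$.

Put $\ell=\lceil T^{2/3}\rceil$ and fix $C_1>\max f$. Let $Y$ record the $\xi^j$ to precision $e^{-2C_1\ell}$, so $H[Y]=O(\ell)$. For a multiple $t\le T$ of $\ell$, make $q$ moves. Move $j$ resamples the whole tuple given $\mathcal K$, $Y$, and $g^j_1,\ldots,g_t^j$. Each move preserves the law of the tuple.

By Eq. (1), move $j$ multiplies $\xi^j$ on the right by $a_t\xi_t^{-1}\tilde\xi_ta_t^{-1}$, where $\tilde\xi_t$ is the resampled value. In the rescaled coordinates, this is some $w_j\in\mathfrak w$ plus an error $O(e^{-ct})$. Here $w_j$ is an $e^{o(\ell)}$-bi-Lipschitz function of $\tilde\xi_tI$.

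Without conditioning on $Y$, the coset $\tilde\xi_tI$ would have full entropy at precision $e^{-C_1\ell}$, up to $o(\ell)$. The loss due to $Y$ is at most
$$I[Y;g^j_{t+1},\ldots,g^j_{t+C\ell}|\mathcal K,\mathcal P^j_t]+o(\ell).$$
These informations sum over $t$ to $O(\ell)$. So, for all but $o(T/\ell)$ values of $t$, we have $t/\ell\to\infty$ and $(w_1,\ldots,w_q)$ has full entropy at this precision given the initial tuple, up to $o(\ell)$. Its norm is $e^{o(\ell)}$ with high probability. It thus avoids, with probability $1-o(1)$, any set fixed by the initial tuple whose $e^{-C_1\ell}$-neighborhood has volume exponentially small in $\ell$.

*Step 3: Spreading.* Since $Y$ is preserved, the total rescaled displacement of $\xi^1$ is $\Phi(w_1,\ldots,w_q)+O(e^{-C_1\ell})$ with high probability.

For a dominant polynomial map, preimages of exponentially small sets are exponentially small within a ball of radius $e^{o(\ell)}$. To see this, discard the set where a nonzero Jacobian minor is small, and apply change of variables and Bézout's bound elsewhere. A cell at level $t+\ell$ confines $\Phi$ to a set of volume $O(e^{-\ell\bar f})$.

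So, given the initial tuple, the final $[\xi^1]_{t+\ell}$ has entropy at least $(1-\epsilon)\ell\bar f-o(\ell)$. The final $[\xi^1]_t$ has entropy $o(\ell)$. Hence
$$H\big[[\xi]_{t+\ell}\,\big|\,[\xi]_t\big]\ge(1-\epsilon)\ell\bar f-o(\ell).$$
Since $H[[\xi]_t|[\xi]_{t+\ell}]=O(1)$, summing over $t$ and letting $\epsilon\to0$ proves Eq. (B4).

*Step 4: Volume.* Write $\xi\in\exp(x)U$ with $x\in\mathfrak r$. For small $c$, specifying $x$ to precision $e^{-cT}$ leaves at most $e^{T\bar f-cT\dim\mathfrak r+o(T)}$ likely cells. So Eq. (B4) shows that $x$ has full dimension.

Given $g_1,\ldots,g_n$, Eq. (1) confines $x$ to a set whose $e^{-Cn}$-neighborhood has volume $e^{-n(\Lambda(U)-\Lambda(N_S))+o(n)}$, for large $C$. Comparing the two entropies at precision $e^{-Cn}$ gives $h(U)-h(N_S)\ge\Lambda(U)-\Lambda(N_S)$. Equation (B1) gives the opposite inequality. ∎

### 3. Proof of Theorem 2

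First, $h(N_S)\le\eta(S^c)$. Indeed, with high probability, $k_0$ and $\mathrm{Ad}_{S^c}(g_1\cdots g_n)$ at precision $e^{-Cn}$ determine the level-$n$ cell of $\xi N_S$ up to entropy $o(n)$, so Lemma 3 applies. Equation (B1) and $h(UN_S)\le h(N_S)$ then give, for every $S$,
$$h(U)\le\eta(S^c)+\Lambda(U)-\Lambda(UN_S).$$

For the lower bound, take $U'$ from Lemma 6, with normal closure $I$. Choose a maximal standard normal subgroup $J\supset I$ with $\Delta(J)=\Delta(I)$. Let $S$ be the set of factors with $N_i\subset J$. By Proposition 2,
$$h(J)\ge\eta(S^c)\ge h(N_S)\ge h(J).$$
So all these are equal, and $I[g_1,\ldots,g_n;\xi N_S|\mathcal P,\xi J]=0$ for every $n$. Since $\mathcal P$ and the $g_n$ determine $\xi$, the coset $\xi N_S$ is a function of $\mathcal P$ and $\xi J$. It is therefore constant on the fibers of $U'$, and their density implies $U'\subset N_S$.

Now $I\subset N_S\subset J$, so Eq. (B1) gives $\Delta(I)=\Delta(N_S)$. Proposition 3 gives $\Delta(U')=\Delta(N_S)$. Finally,
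$$h(U)=h(U')=\eta(S^c)+\Lambda(U')-\Lambda(N_S)\ge\eta(S^c)+\Lambda(U)-\Lambda(UN_S).\qquad∎$$
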